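\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt},K}}

\title{\Large\bfseries A Short Proof of the Excess Risk Bound for Deep M-Regression via Stochastic Gradient Langevin Dynamics}
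\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Ge, Huang and Wu on the excess risk of deep ReLU regression fitted by stochastic gradient Langevin dynamics (SGLD). Their argument combines a PAC--Bayesian inequality with a Kullback--Leibler calculation on path space. We replace both with one induction over the updates, whose step is the Cauchy--Schwarz inequality. No prior, reference process or divergence is needed. The theorem is recovered in full, for every step-size schedule, batch size and number of iterations, with or without clipping. The proof yields an oracle inequality with explicit constants for a single run of the algorithm, and the published bound follows by averaging. As a by-product, we show that for the usual schedules and polynomially many iterations, the cumulative gradient need only grow polynomially in the sample size, rather than polylogarithmically.
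\end{abstract}

\section{Introduction}

For a network chosen before the data are seen, Bernstein's inequality shows that the empirical excess risk is a reliable guide to the population excess risk. A trained network depends on the sample, so this reasoning does not apply to it. Stochastic gradient Langevin dynamics \citep{welling2011} weakens the dependence by blurring every gradient step with Gaussian noise. The statistical question is then how much of the fixed-network guarantee survives training.

\citet{ge2026} answer this question for deep nonparametric $M$-estimation. Their main result, Theorem~1 of that paper, bounds the excess risk by the optimal H\"older rate, up to logarithms and a factor that accumulates the squared gradients. The argument described in their Section~3.1 has two parts. The first is a PAC--Bayesian oracle inequality in the manner of \citet{catoni2007}, which rests on the variational formula for the Kullback--Leibler (KL) divergence. The second bounds that divergence: one constructs a driftless reference process, passes to path laws by data processing, splits the path divergence by the chain rule, and evaluates the Gaussian terms. Divergence calculations along the trajectory also underlie the earlier SGLD bounds of \citet{mou2018}, \citet{pensia2018} and \citet{dupuis2024}. \citet{issa2023} use maximal leakage in place of KL, again with data processing and a chain rule, and assume bounded updates. \citet{fu2023} avoid the chain rule by using a single final perturbation, which leads to a different bound.

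Our proof starts from a simple observation. If a function of the sample and the parameter has second moment at most one at every fixed parameter, then so does its root mean square over a Gaussian perturbation of the parameter. By Cauchy--Schwarz, the last SGLD update can be undone at the price of replacing the function by this root mean square and paying an explicit factor. After all updates have been undone, we arrive at the initial value, which is independent of the sample.

The individual ingredients are known. The one-step inequality is the elementary Gaussian case of the dimension-free Harnack inequality of \citet{wang1997}; see \citet{altschuler2023} for its relation to R\'enyi divergences. H\"older's inequality is used for change of measure in learning theory by \citet{begin2016} and, for a single draw from the posterior, by \citet{viallard2024}. The closest relatives of our induction are composition arguments in differential privacy: \citet{feldman2021} keep random per-step costs inside an exponential, and \citet{lyu2022} tracks R\'enyi bounds through their dual, test-function form. What we add is an arrangement of these ideas in which the statistical theorem follows directly. Our contributions are the following.
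\begin{itemize}
\item First, we prove a transfer inequality that carries a second-moment bound from fixed parameters to the SGLD iterates. It takes the place of both parts of the earlier argument.
\item Second, we apply it to one function and obtain an oracle inequality for the realized network. Theorem~1 of \citet{ge2026} follows by taking a conditional expectation.
\item Last, we show that the same step, used once with a wider Gaussian, relaxes the cumulative-gradient condition. This extension plays no role in the proof of the theorem.
\end{itemize}

Section~\ref{sec:method} describes the model and the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:con} discusses their scope. The Supplementary Material at the end of the article contains all proofs. Its Section~\ref{app:main} is the entire proof of the main theorem and uses no result from the works cited above.

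\section{Deep Nonparametric Regression with SGLD}
\label{sec:method}

This section fixes the setting, in the notation of \citet{ge2026}. We begin with the estimation problem and then turn to the algorithm.

\subsection{Deep M-estimation}

The sample $\mD_n=(Z_1,\ldots,Z_n)$ consists of independent copies of $Z=(X,Y)\in[0,1]^d\times\bR$. Given a loss $\ell(f,Z)=\ell(Y,f(X))$, put
\[
R(f)=\bE\,\ell(f,Z),\qquad
R_n(f)=\frac1n\sum_{i=1}^n\ell(f,Z_i),\qquad
\mE(f)=R(f)-R(f^*),
\]
where the target $f^*$ minimizes the population risk. We write $f_w$ for the ReLU network with parameter $w$, followed by output truncation if that is used. Like the SGLD iterates, $w$ ranges over $\bR^p$. All functions of the parameter and the data are understood to be jointly measurable.

\subsection{SGLD and Gradient Clipping}

Fix a number of iterations $K$, positive step sizes $\eta_k$ and an inverse temperature $\gamma>0$. These may depend on $n$ but not on the data. Starting from $w_0\sim\mathcal N(0,\sigma_0^2\mathbf I_p)$, the algorithm computes
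\begin{equation}
\label{eq:sgld}
w_{k+1}=w_k-\eta_kg_k+s_k\xi_{k+1},
\qquad s_k=\sqrt{2\eta_k/\gamma},
\qquad \xi_{k+1}\sim\mathcal N(0,\mathbf I_p).
\end{equation}
Here $g_k$ is the average of the gradients $\nabla_w\ell(f_{w_k},Z_i)$ over a random mini-batch $\mB_k$ of indices. In clipped SGLD, each of these gradients is first projected onto the Euclidean ball of radius $\tau$, so that $\|g_k\|_2\le\tau$. The sample, the initial value, the batches and the noise vectors are mutually independent.

Let $\mG_k$ be the $\sigma$-field generated by $\mD_n$, $w_0,\ldots,w_k$ and $\mB_0,\ldots,\mB_k$. We use only three facts about the algorithm: $w_0$ is independent of $\mD_n$, $g_k$ is $\mG_k$-measurable, and $\xi_{k+1}$ is a standard Gaussian vector independent of $\mG_k$. Every result below therefore covers the clipped and unclipped algorithms at once.

\section{Theoretical Results}
\label{sec:theory}

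We first collect the notation. The symbol $\tO$ hides powers of $\log n$. For nonnegative random variables, $X_n=\tO_{\bP}(Y_n)$ means that
$\lim_{M\to\infty}\limsup_n\bP(X_n>MY_n\log^cn)=0$ for some $c\ge0$. A sum of such symbols denotes an upper bound by a sum of terms of those orders. A run of the algorithm has gradient cost and optimization gap
\[
A_k=\frac\gamma4\sum_{j=0}^{k-1}\eta_j\|g_j\|_2^2,
\qquad
\Delta_K=R_n(f_{w_K})-\inf_wR_n(f_w).
\]
The theorem concerns the following averages over the randomness of the algorithm:
\begin{gather*}
\mQ_K^\gamma[\mE]=\bE[\mE(f_{w_K})\mid\mD_n],
\qquad
\eopt=\bE[\Delta_K\mid\mD_n],\\
G_K=\sum_{k=0}^{K-1}\eta_k\,\bE\big[\|g_k\|_\infty^2\mid\mD_n\big].
\end{gather*}

\subsection{Excess Risk Bound}

We work under two conditions.

\begin{assumption}[Bernstein condition]
\label{ass:bernstein}
There are constants $K_B,C_B>0$, not depending on $n$, $p$ or $w$, such that each centered excess loss $h_w(Z)=\ell(f_w,Z)-\ell(f^*,Z)-\mE(f_w)$ satisfies
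\[
\bE|h_w(Z)|^m\le\frac{m!}{2}\,K_B\,\mE(f_w)\,C_B^{m-2},
\qquad m=2,3,\ldots.
\]
We write $\kappa=K_B+C_B$.
\end{assumption}

\begin{assumption}[Network approximation]
\label{ass:approx}
For a constant $C_2$, a sequence $\epsilon_n\to0$ and all large $n$, some nonrandom parameter $u_n$ satisfies $\mE(f_{u_n})\le C_2\epsilon_n^2$.
\end{assumption}

Assumption~\ref{ass:bernstein} is Assumption~1 of \citet{ge2026}. Assumption~\ref{ass:approx} is one of the clauses of their Assumption~2. The other clauses require $f^*$ to be $\beta$-H\"older and bound the uniform error and the size of the approximating network, in line with \citet{yarotsky2017} and \citet{schmidthieber2020}. They explain the choice of $\epsilon_n$ and $p$ in Theorem~\ref{thm:main}, but the proof does not need them.

The following lemma is the only place where the dynamics enter the proof.

\begin{lemma}[Transfer inequality]
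\label{lem:transfer}
Let $H(w)=H(\mD_n,w)\in[0,\infty]$ satisfy $\bE[H(w)^2]\le1$ for every fixed $w\in\bR^p$. Then, for $k=0,\ldots,K$,
\[
\bE\big[H(w_k)\,e^{-A_k}\big]\le1 .
\]
\end{lemma}

Because the random cost $A_k$ stays inside the expectation, no bound or moment condition on the gradients is required. Taking for $H$ an exponential that is large when $f_w$ overfits gives the next result.

\begin{lemma}[Oracle inequality for SGLD]
\label{lem:oracle}
Let Assumption~\ref{ass:bernstein} hold and fix $u\in\bR^p$. There is a random variable $U\ge0$ with $\bE e^U\le2$ such that
\begin{equation}
\label{eq:run}
\mE(f_{w_K})\le3\mE(f_u)+2\Delta_K+\frac{8\kappa}{n}(A_K+U).
\end{equation}
Consequently, for each $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample,
\begin{equation}
\label{eq:avg}
\mQ_K^\gamma[\mE]\le3\mE(f_u)+2\eopt+\frac{2\kappa p}{n}\,\gamma G_K+\frac{8\kappa}{n}\log\frac2\delta .
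\end{equation}
\end{lemma}

Inserting the network size into \eqref{eq:avg} yields the main theorem.

\begin{theorem}[{\citealp[Theorem~1]{ge2026}}]
\label{thm:main}
Let $\beta>0$ and $r_n=n^{-2\beta/(2\beta+d)}$. Let Assumptions~\ref{ass:bernstein} and \ref{ass:approx} hold with $\epsilon_n\asymp n^{-\beta/(2\beta+d)}$ and $p=\tO(n^{d/(2\beta+d)})$. Assume that the optimization error does not exceed the order of the approximation and statistical errors, that is, $\eopt=\tO(r_n)+\tO_{\bP}(\gamma G_Kr_n)$. Then
\[
\mQ_K^\gamma[\mE]=\tO(r_n)+\tO_{\bP}(\gamma G_K\,r_n).
\]
In particular, $\mQ_K^\gamma[\mE]=\tO_{\bP}(r_n)$ whenever $\gamma G_K=\mO_{\bP}(\log^cn)$ for some $c>0$.
\end{theorem}

\citet{ge2026} state the condition on the optimization error in words, with $\eopt\lesssim p/n$ as the leading case. Our formulation includes that case. Since \eqref{eq:avg} holds with no condition on $\eopt$, any other bound on it carries over in the same way. For example, $\eopt=\tO_{\bP}(r_n)$ suffices for the last assertion.

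\begin{remark}[The realized terminal network]
Corollary~1 of \citet{ge2026} passes from $\mQ_K^\gamma[\mE]$ to $\mE(f_{w_K})$ by Markov's inequality, which multiplies the bound by the reciprocal of the failure probability. That step can also be applied to \eqref{eq:avg}. Inequality~\eqref{eq:run} gives a direct alternative: with probability at least $1-\delta$ it holds with $\log(2/\delta)$ in place of $U$. The confidence term is then additive and logarithmic, and the gap and gradients are those of the run actually performed.
\end{remark}

\subsection{A Weaker Cumulative-Gradient Condition}

The last assertion of Theorem~\ref{thm:main} asks that $\gamma G_K$ be polylogarithmic. Much less is needed unless the final step is an extremely small part of the total. For $K\ge1$, put $T_K=\sum_{k<K}\eta_k$ and $\rho_K=T_K/\eta_{K-1}$.

\begin{proposition}[Polynomial growth suffices]
\label{prop:log}
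Under Assumption~\ref{ass:bernstein}, for each nonrandom $t\ge1$, inequality \eqref{eq:avg} remains valid when $\gamma G_K$ is replaced by $\log t+\rho_K\gamma G_K/t$. Suppose in addition that Assumption~\ref{ass:approx} holds with $\epsilon_n$ and $p$ as in Theorem~\ref{thm:main}, that $\eopt=\tO_{\bP}(r_n)$, and that $\rho_K\gamma G_K=\mO_{\bP}(n^c)$ for some $c>0$. Then $\mQ_K^\gamma[\mE]=\tO_{\bP}(r_n)$.
\end{proposition}

\begin{remark}[Clipped SGLD under privacy calibration]
The schedules $\eta_k=c_\eta(k+t_0)^{-\nu}$ and $\eta_k=\eta_0(1-k/K)^\nu$ have $\rho_K\le K(1+K/t_0)^\nu$ and $\rho_K\le K^{1+\nu}$, respectively. For clipped SGLD, the privacy calibration $\tau^2\gamma T_K/n^2\to\mu^2/2$ of \citet[Corollary~3]{ge2026} gives $\gamma G_K\le\tau^2\gamma T_K=\mO(n^2)$. Thus, for fixed $t_0,\nu>0$ and $K$ at most polynomial in $n$, the growth condition of Proposition~\ref{prop:log} holds automatically. In this regime the cumulative-gradient hypothesis can be dropped from their joint risk and privacy guarantee (their Corollary~4). The hypothesis on the optimization error remains.
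\end{remark}

\section{Conclusion}
\label{sec:con}

The excess-risk theorem for deep $M$-regression with SGLD follows from Bernstein's moment calculation at a fixed parameter and one use of Cauchy--Schwarz per update. The argument treats clipped and unclipped gradients together and controls the realized network as well as the average over runs. It bypasses, and does not reprove, the intermediate inequality of \citet{ge2026} in terms of the KL divergence of the terminal law. Their privacy theorem is logically separate from the risk bound and is not treated here. As in their work, the rate is conditional on a small optimization error. Verifying that condition for ReLU networks at a noise level that ensures privacy is a natural next problem.

\appendix
\section*{Supplementary Material}

\section{Proof of the Excess Risk Bound}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:transfer}}

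We use induction on $k$, proving the claim for all $H$ at once. Since $w_0$ is independent of $\mD_n$, we have $\bE[H(w_0)^2]\le1$, which gives the case $k=0$.

Assume the claim for $k$. Let $\varphi$ be the standard Gaussian density on $\bR^p$, and define
\[
\widetilde H(w)=\Big\{\int H(w+s_kz)^2\varphi(z)\,dz\Big\}^{1/2}.
\]
By Tonelli's theorem, $\bE[\widetilde H(w)^2]\le1$ for every fixed $w$. The vector $a=\eta_kg_k/s_k$ is $\mG_k$-measurable and satisfies $w_{k+1}=w_k+s_k(\xi_{k+1}-a)$ and $\|a\|_2^2/2=A_{k+1}-A_k$. The Cauchy--Schwarz inequality and the identity $\varphi(z+a)^2/\varphi(z)=e^{\|a\|_2^2}\varphi(z+2a)$ give
\begin{align*}
\bE[H(w_{k+1})\mid\mG_k]
&=\int H(w_k+s_kz)\,\varphi(z+a)\,dz\\
&\le\widetilde H(w_k)\Big\{\int\frac{\varphi(z+a)^2}{\varphi(z)}\,dz\Big\}^{1/2}
=\widetilde H(w_k)\,e^{A_{k+1}-A_k}.
\end{align*}
Multiply by the $\mG_k$-measurable factor $e^{-A_{k+1}}$ and take expectations. By the induction hypothesis for $\widetilde H$,
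$\bE[H(w_{k+1})e^{-A_{k+1}}]\le\bE[\widetilde H(w_k)e^{-A_k}]\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:oracle}}

We start with Bernstein's classical calculation. Since $\bE h_w(Z)=0$ and $\kappa-C_B=K_B$,
\[
\bE e^{\pm h_w(Z)/\kappa}
\le1+\frac{K_B\,\mE(f_w)}{2}\sum_{m\ge2}\frac{C_B^{m-2}}{\kappa^m}
=1+\frac{\mE(f_w)}{2\kappa}
\le e^{\mE(f_w)/(2\kappa)} .
\]
By independence, for fixed $w$ both of the variables
\[
M_\pm(w)=\exp\Big\{\pm\frac1\kappa\sum_{i=1}^nh_w(Z_i)-\frac{n\,\mE(f_w)}{2\kappa}\Big\}
\]
have mean at most one. Hence, by Cauchy--Schwarz, Lemma~\ref{lem:transfer} applies to
\[
H(w)=\{M_-(w)M_+(u)\}^{1/4}
=\exp\Big[\frac{n}{8\kappa}\big\{\mE(f_w)-3\mE(f_u)-2R_n(f_w)+2R_n(f_u)\big\}\Big].
\]
Put $U=\max\{0,\log H(w_K)-A_K\}$. Then $\bE e^U\le1+\bE[H(w_K)e^{-A_K}]\le2$. Since $R_n(f_{w_K})-R_n(f_u)\le\Delta_K$, the inequality $\log H(w_K)\le A_K+U$ gives \eqref{eq:run}.

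All terms of \eqref{eq:run} are nonnegative, so we may take conditional expectations given $\mD_n$. From $\|g_k\|_2^2\le p\|g_k\|_\infty^2$ we get $\bE[A_K\mid\mD_n]\le p\gamma G_K/4$. By Jensen's inequality, $\bar U=\bE[U\mid\mD_n]$ satisfies $\bE e^{\bar U}\le2$, so $\bP\{\bar U>\log(2/\delta)\}\le\delta$ by Markov's inequality. This proves \eqref{eq:avg}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take $u=u_n$ and $\delta=2/n$ in \eqref{eq:avg}. With probability tending to one,
\[
\mQ_K^\gamma[\mE]\le\Big(3C_2\epsilon_n^2+\frac{8\kappa\log n}{n}\Big)+2\eopt+\frac{2\kappa p}{n}\,\gamma G_K .
\]
The term in parentheses is nonrandom and $\mO(r_n)$, and $p/n=\tO(r_n)$. Together with the hypothesis on $\eopt$, this gives both assertions. \qed

\section{Proof of Proposition~\ref{prop:log}}

We charge all the gradient steps to the last noise vector. Set
\[
s=s_{K-1},\qquad
v=w_0+\sum_{k=0}^{K-2}s_k\xi_{k+1},\qquad
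a=\frac1s\sum_{k=0}^{K-1}\eta_kg_k ,
\]
so that $w_K=v+s(\xi_K-a)$. Both $v$ and $a$ are $\mG_{K-1}$-measurable, and $v$ is independent of $\mD_n$. By Cauchy--Schwarz,
$\|a\|_2^2\le s^{-2}T_K\sum_{k<K}\eta_k\|g_k\|_2^2=2\rho_KA_K$.

Let $\varphi_t$ be the density of $\mathcal N(0,t\mathbf I_p)$ and put $A'=(p/4)\log t+\rho_KA_K/t$. Completing the square and using $2t-1\ge t$, we find
\[
\int\frac{\varphi(z+a)^2}{\varphi_t(z)}\,dz
=\Big(\frac{t^2}{2t-1}\Big)^{p/2}\exp\Big(\frac{\|a\|_2^2}{2t-1}\Big)
\le e^{2A'} .
\]
For $H$ as in Lemma~\ref{lem:transfer}, Cauchy--Schwarz therefore gives
\[
\bE\big[H(w_K)e^{-A'}\mid\mG_{K-1}\big]
\le\Big\{\int H(v+sz)^2\varphi_t(z)\,dz\Big\}^{1/2}.
\]
The right-hand side has second moment at most one, because $v$ is independent of $\mD_n$. Thus $\bE[H(w_K)e^{-A'}]\le1$, and the proof of Lemma~\ref{lem:oracle} applies with $A'$ in place of $A_K$. Since $\bE[A'\mid\mD_n]\le(p/4)(\log t+\rho_K\gamma G_K/t)$, the first assertion follows. For the second, take $t=n^c$, so that $\log t+\rho_K\gamma G_K/t=\mO_{\bP}(\log n)$, and choose $u=u_n$ and $\delta=2/n$ as before. \qed

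\begin{thebibliography}{99}

\bibitem[Altschuler and Chewi(2023)]{altschuler2023}
Altschuler, J.~M. and S.~Chewi (2023).
Shifted composition I: Harnack and reverse transport inequalities.
arXiv:2311.14520.

\bibitem[B\'egin et~al.(2016)]{begin2016}
B\'egin, L., P.~Germain, F.~Laviolette, and J.-F.~Roy (2016).
PAC-Bayesian bounds based on the R\'enyi divergence.
In \emph{International Conference on Artificial Intelligence and Statistics}.

\bibitem[Catoni(2007)]{catoni2007}
Catoni, O. (2007).
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
Institute of Mathematical Statistics.

\bibitem[Dupuis et~al.(2024)]{dupuis2024}
Dupuis, B., P.~Viallard, G.~Deligiannidis, and U.~\c{S}im\c{s}ekli (2024).
Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets.
\emph{Journal of Machine Learning Research} 25. arXiv:2404.17442.

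\bibitem[Feldman and Zrnic(2021)]{feldman2021}
Feldman, V. and T.~Zrnic (2021).
Individual privacy accounting via a R\'enyi filter.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2008.11193.

\bibitem[Fu and Zheng(2023)]{fu2023}
Fu, J. and N.~Zheng (2023).
Generalization error bounds for iterative learning algorithms with bounded updates.
arXiv:2309.05077.

\bibitem[Ge et~al.(2026)]{ge2026}
Ge, Y., J.~Huang, and S.~Wu (2026).
Statistical and privacy guarantees for deep M-regression via stochastic gradient Langevin dynamics.
arXiv:2611.07490.

\bibitem[Issa et~al.(2023)]{issa2023}
Issa, I., A.~R.~Esposito, and M.~Gastpar (2023).
Generalization error bounds for noisy, iterative algorithms via maximal leakage.
arXiv:2302.14518.

\bibitem[Lyu(2022)]{lyu2022}
Lyu, X. (2022).
Composition theorems for interactive differential privacy.
arXiv:2207.09397.

\bibitem[Mou et~al.(2018)]{mou2018}
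Mou, W., L.~Wang, X.~Zhai, and K.~Zheng (2018).
Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints.
In \emph{Conference on Learning Theory}. arXiv:1707.05947.

\bibitem[Pensia et~al.(2018)]{pensia2018}
Pensia, A., V.~Jog, and P.-L.~Loh (2018).
Generalization error bounds for noisy, iterative algorithms.
In \emph{IEEE International Symposium on Information Theory}. arXiv:1801.04295.

\bibitem[Schmidt-Hieber(2020)]{schmidthieber2020}
Schmidt-Hieber, J. (2020).
Nonparametric regression using deep neural networks with ReLU activation function.
\emph{The Annals of Statistics} 48, 1875--1897.

\bibitem[Viallard et~al.(2024)]{viallard2024}
Viallard, P., P.~Germain, A.~Habrard, and E.~Morvant (2024).
A general framework for the practical disintegration of PAC-Bayesian bounds.
\emph{Machine Learning} 113. arXiv:2102.08649.

\bibitem[Wang(1997)]{wang1997}
Wang, F.-Y. (1997).
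Logarithmic Sobolev inequalities on noncompact Riemannian manifolds.
\emph{Probability Theory and Related Fields} 109, 417--424.

\bibitem[Welling and Teh(2011)]{welling2011}
Welling, M. and Y.~W.~Teh (2011).
Bayesian learning via stochastic gradient Langevin dynamics.
In \emph{International Conference on Machine Learning}.

\bibitem[Yarotsky(2017)]{yarotsky2017}
Yarotsky, D. (2017).
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94, 103--114.

\end{thebibliography}

\end{document}
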